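# The Critical Budget of Catastrophic Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) can end in Catastrophic Overfitting (CO): the model resists the attack it was trained with and has no true robustness. Recent work exhibits a phase transition behind CO in one-parameter models and suggests that bounded weights and more attack steps delay it. We locate this transition for networks of any depth and width, and for the best possible gradient-based attack. Let $B$ bound the norm of the network, let $e^{-\gamma}$ be the training loss, and let the attack use $S$ steps and noise level $\sigma$. In high dimension $d$, the critical $\ell_\infty$ budget is, up to absolute constants,

$$\frac{\gamma}{B\sqrt d}\cdot\min\Big\{S+1,\ 1+\min\Big(1,\frac{\sigma B}{\gamma}\Big)\sqrt{\gamma+\log(S+1)}\Big\}.$$

Below it, a new attack has no CO solution on any dataset. Above it, every attack has CO solutions, and there are robustly separable datasets on which every optimal classifier is one. For fixed $S$ and small loss we obtain the exact threshold $(S+1)\gamma/(B\sqrt d)$. Attacks that stay inside the perturbation ball, including Projected Gradient Descent (PGD), lose the whole factor $S+1$.

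## 1 Introduction

AT (Madry et al., 2018) minimizes the loss at the perturbations returned by an attack, in the hope of controlling the loss at all perturbations. CO (Wong et al., 2020) is the failure of this hope. More steps, more noise and stronger regularization all postpone CO in practice, but it has repeatedly come back at larger budgets or model sizes (Andriushchenko & Flammarion, 2020; Abad Rocamora et al., 2024).

The paper *A Mechanistic View of Catastrophic Overfitting*, cited below as MV, studies CO through the solutions present in the loss landscape. It proves that, with unrestricted models, PGD has CO solutions for every number of steps $S$, even with random initialization. It also shows that one family of CO solutions of the model $\sin(\theta x)$, with $|\theta|\le B$, requires a budget $\epsilon\ge 2\pi S/B$. The transition in larger models is left open. This leads to two questions.

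> **Q1:** *Up to which budget can an attack remove every CO solution from the landscape of norm-bounded deep networks?*

> **Q2:** *How much of this budget is due to the steps, and how much to the noise?*

We answer **Q1** with matching upper and lower bounds. The main difficulty is the positive direction: a few gradients must control the global maximum of a nonconcave, nonsmooth function, at no cost in the dimension.

Regarding **Q2**, the two resources have different jobs. Noise *finds* a point that the network cannot distinguish from its worst-case perturbation, although this point lies far outside the ball. The steps *bring it back* into the ball. Together they give a law of the form $S/B$, as in the toy model of MV. Neither gives it alone.

Sec. 2 fixes the setting and reviews earlier work. Sec. 3 states the phase transition. Secs. 4 and 5 treat steps and noise, and Sec. 6 concludes. All proofs are in the appendix.

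**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The perturbation ball is $K=[-\epsilon,\epsilon]^d$, and its Euclidean radius is $r=\epsilon\sqrt d$. The projection onto an interval $I$ is $\mathrm{clip}_I$.

## 2 Background

### 2.1 Networks and attacks

For a classifier $f:\mathbb R^d\to\mathbb R^o$ and a sample $(x,y)$, let

$$g(\delta)=\log\sum_{j\ne y}\exp\big(f(x+\delta)_j-f(x+\delta)_y\big).$$

The cross-entropy loss at $x+\delta$ is $\ell(g(\delta))$, where $\ell(t)=\log(1+e^t)$. For binary problems we use a scalar $f$ and $y=\pm1$, so that $g(\delta)=-yf(x+\delta)$.

We write $\nabla g$ for the output of backpropagation and assume the chain rule along segments:

$$g(b)-g(a)=\int_0^1\langle\nabla g(a+u(b-a)),\,b-a\rangle\,du.\tag{1}$$

This holds for $C^1$ networks and for ReLU networks (Bolte & Pauwels, 2021).

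**Definition 2.1** (Norm-bounded networks). A network belongs to $\mathcal F_B$ if there is a matrix $M$ with $\|M\|_F\le B$ such that every gradient $\nabla g$, for every input and label, has the form $M^\top v$ with $\|v\|\le1$.

If the first layer is affine with weights $W_1$, and the gradients backpropagated to it have norm at most $L$, we may take $M=LW_1$. Thus a feedforward network with 1-Lipschitz activations lies in $\mathcal F_B$ for $B=\sqrt2\,\|W_1\|_F\prod_{l\ge2}\|W_l\|_{\rm op}$, a quantity that weight decay controls. For $\sin(\theta x)$ we recover $B=|\theta|$. By Eq. (1),

$$|\langle\nabla g(q),v\rangle|\le\|Mv\|,\qquad |g(a)-g(b)|\le\|M(a-b)\|\le B\|a-b\|.\tag{2}$$

**Definition 2.2** ($(S,\sigma)$-attack). An $(S,\sigma)$-attack is a randomized algorithm that adaptively chooses at most $S$ points $q$ with $\|q\|\le(\epsilon+2\sigma)\sqrt d$, receives $g(q)$ and $\nabla g(q)$, and returns some $\delta\in K$. It has no other access to $f$ or $x$. We allow $\sigma\in[0,\infty]$.

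PGD started inside the ball is an $(S,0)$-attack, with any step sizes, momentum or restarts, where $S$ counts all evaluations. PGD started uniformly in $[-\sigma,\sigma]^d$ is an $(S,\sigma)$-attack.

### 2.2 Catastrophic Overfitting

Averaging over a dataset, we define the clean, attacked and robust losses

$$\mathcal L_0=\frac1n\sum_i\ell(g_i(0)),\qquad \mathcal L_A=\frac1n\sum_i\mathbb E\,\ell(g_i(\delta_i)),\qquad \mathcal L_{\rm AT}=\frac1n\sum_i\max_{\delta\in K}\ell(g_i(\delta)),$$

where $\delta_i$ is the output of the attack $A$. The robust error is the fraction of samples with a misclassified perturbation in $K$. It is at most $\mathcal L_{\rm AT}/\log2$.

**Definition 2.3** (CO solution and critical budget). A network is a *$\gamma$-CO solution* for $A$ if $\mathcal L_A\le e^{-\gamma}$ and its robust accuracy is zero. Given $B,\gamma,d$, the *critical budget* $\epsilon_c(S,\sigma)$ is the supremum of the budgets at which some $(S,\sigma)$-attack has no $\gamma$-CO solution in $\mathcal F_B$ on any dataset.

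For statements about optimal classifiers we use the mixed objective $\mathcal J_A=(\mathcal L_0+\mathcal L_A)/2$ of Goodfellow et al. (2015). The clean term prevents a model from reaching a low objective only by reading the label from the perturbation (Kurakin et al., 2017).

### 2.3 Existing remedies and explanations

Remedies for CO include local linearity penalties (Andriushchenko & Flammarion, 2020; Abad Rocamora et al., 2024) and second-order information (Teymourian et al., 2026). Closest to our attack, de Jorge et al. (2022) found experimentally that noise larger than the ball helps. Explanations based on self-fitting (He et al., 2023), backdoors (Zhao et al., 2026) and weight drift (Pan, 2026) rest mainly on experiments.

### 2.4 Existing guarantees and techniques

**Guarantees:** A margin $\gamma$ and a Lipschitz constant $B$ certify the budget $\gamma/(B\sqrt d)$ without any attack (Tsuzuku et al., 2018). Sinha et al. (2018) treat smooth models in the regime where the penalized inner problem is concave. Gao et al. (2019) prove convergence of the loss against the training attack. Randomized smoothing (Cohen et al., 2019) certifies a smoothed classifier and also needs noise of order $\epsilon\sqrt d$ (Blum et al., 2020); our guarantee concerns the network itself. Ashtiani et al. (2020) and Głuch & Urbanke (2021) study attacks with few label queries, and Goldwasser et al. (2022) hide adversarial examples cryptographically. To our knowledge, no earlier result determines the budget in Definition 2.3.

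**Techniques:** The upper bound combines Borell's Gaussian shift inequality, gradients at a random point of a segment (Zhang et al., 2020), and the determinant potential of the second-order perceptron (Cesa-Bianchi et al., 2005). Gradients under Gaussian noise are used for dimension reduction by Diakonikolas et al. (2023). The lower bounds on $S$ build on the maximum of hidden linear forms of Nemirovski & Yudin (1983).

## 3 The phase transition for deep networks

Throughout, $\Gamma=\gamma+\log(S+1)$ and

$$\epsilon_\star=\frac{\gamma}{B\sqrt d}\cdot\min\Big\{S+1,\ 1+\min\Big(1,\frac{\sigma B}{\gamma}\Big)\sqrt\Gamma\Big\}.\tag{3}$$

We call a dataset *feasible* if some $f\in\mathcal F_B$ has $\mathcal L_{\rm AT}(f)\le e^{-\gamma}$.

**Theorem 3.1** (Critical budget). *Let $\gamma\ge4$, $B>0$, $S\ge0$ and $\sigma\in[0,\infty]$.*

*(a) If $\epsilon\le\epsilon_\star/512$, there is an explicit $(S,\sigma)$-attack $A$ such that, on every dataset,*

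$$\mathcal L_{\rm AT}(f)\le e^{\gamma/2}\,\mathcal L_A(f)\qquad\text{for all }f\in\mathcal F_B.$$

*(b) Let $\epsilon\ge10^4\epsilon_\star$ and $d\ge10^4\,\Gamma^{3/2}$. For every $(S,\sigma)$-attack $A$, there are a feasible two-point dataset and a ReLU network in $\mathcal F_B$ with $\mathcal J_A\le e^{-4\gamma}/2$ and zero robust accuracy. If also $\epsilon\le\gamma/B$, then every $f\in\mathcal F_B$ with $\mathcal J_A(f)\le e^{-4\gamma}$ has zero robust accuracy on this dataset.*

*In particular, $\epsilon_\star/512\le\epsilon_c(S,\sigma)\le10^4\epsilon_\star$ whenever $d\ge10^4\,\Gamma^{3/2}$.*

The condition $\epsilon\le\gamma/B$ is mild in high dimension, since $\epsilon_\star$ scales as $d^{-1/2}$.

**Corollary 3.2** (Optimal classifiers change phase). *Call $f\in\mathcal F_B$ near-optimal if $\mathcal J_A(f)\le2\inf_{\mathcal F_B}\mathcal J_A$. In case (a), on every feasible dataset, every near-optimal network has robust accuracy at least $1-6e^{-\gamma/2}$. In case (b) with $\epsilon\le\gamma/B$, on the dataset given there, every near-optimal network has accuracy at least $1-3e^{-4\gamma}$ against $A$ and robust accuracy zero.*

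This answers **Q1**. The inequality in (a) holds sample by sample. It therefore applies to test data as well, and to every iterate of any optimizer that stays in $\mathcal F_B$.

Eq. (3) is the minimum of three terms. Each corresponds to one way in which a network can hide its adversarial examples.

| Obstruction | Limit on $\epsilon\sqrt d$ | Hiding mechanism |
|---|---|---|
| Too few steps | $(S+1)\gamma/B$ | Many features must move, and a gradient reveals only one. |
| Too little noise | $\gamma/B+\sigma\sqrt\Gamma$ | A neuron stays saturated at all queried points. |
| Cost of search | $(1+\sqrt\Gamma)\gamma/B$ | The harmful direction is one of $e^{\Theta(\Gamma)}$ candidates. |

With enough noise, $\epsilon_c$ grows linearly in $S$ until $S\approx\sqrt\gamma$. It then stays within a constant factor until $S\approx e^\gamma$, and afterwards grows as $\sqrt{\log S}$.

## 4 The role of the number of steps

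### 4.1 An attack without CO solutions

Alg. 1 draws one Gaussian target $z$, typically far outside $K$. It then looks for a short vector in $K$ that agrees with $z$ along the gradients seen so far.

---

**Algorithm 1** Pull-back attack.

---

1. **Inputs:** budget $\epsilon$, steps $S$, noise $\sigma\in(0,\infty)$, norm bound $B$.
2. Draw $z\sim\mathcal N(0,\sigma^2I_d)$. If $\|z\|>r+2\sigma\sqrt d$, return $0$.
3. Set $\delta_0=0$ and $\mu=r/(2B^2\sigma)$.
4. **For** $t=1,\dots,S$, draw $u_t\sim\mathrm{Unif}[0,1]$ and set

$$h_t=\nabla g\big(\delta_{t-1}+u_t(z-\delta_{t-1})\big),\qquad \delta_t=\arg\min_{\delta\in K}\ \|\delta\|^2+\mu\sum_{i\le t}\langle h_i,\delta-z\rangle^2 .$$

5. **Return** $\delta_t$ for a uniformly random $t\in\{0,\dots,S\}$.

---

This is an $(S,\sigma)$-attack. Each update is a box-constrained ridge regression and needs no further pass through the network.

**Theorem 4.1** (Dimension-free global guarantee). *Let*

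$$\Delta=\Big(\sqrt{\tfrac{Br}{S+1}}+\sqrt{2B\sigma}\Big)^2+4B\sigma,\qquad p=\frac{e^{-r^2/(2\sigma^2)}}{2(S+1)(1+r/\sigma)^S}.$$

*For every $f\in\mathcal F_B$ and every sample, Alg. 1 returns $\delta$ with $g(\delta)\ge\max_Kg-\Delta$ with probability at least $p$. Consequently, $\mathcal L_{\rm AT}\le e^{\Delta}p^{-1}\mathcal L_A$.*

A training attack does not need to succeed often. A success probability $p$ costs only $\log(1/p)$ in the exponent of the loss. For given $r$ and $\sigma$, this cost does not depend on the dimension or on the network.

*Remark 4.2* (Other norms). The proof works for any compact convex $K\ni0$ of Euclidean radius at most $r$, including the $\ell_2$ ball.

### 4.2 The exact linear law

**Theorem 4.3** (Price of a CO solution). *Let $\eta\in(0,1/4]$ and $k=S+1$.*

*(a) Let $\gamma\ge1024k^2/\eta^5$ and $Br\le(1-3\eta)k\gamma$. Then Alg. 1 with $\sigma=\eta^2r/(32k)$ satisfies $\mathcal L_{\rm AT}\le e^{(1-\eta)\gamma}\mathcal L_A$ on $\mathcal F_B$. It has no $\gamma$-CO solution there, on any dataset.*

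*(b) Take any binary dataset of $n$ points in $[-R,R]^d$, and let $f_0\in\mathcal F_{B_0}$ satisfy $y_if_0\ge\gamma+1$ on every $x_i+K$. Suppose that*

$$(B-B_0)\,r\ge\frac{k(\gamma+2)}{1-3\eta},\qquad \Big\lfloor\frac dk\Big\rfloor\ge\frac{2(1+R/\epsilon)^2}{\eta^2}\Big(\gamma+S\log(2k+3)+\log(32nk)\Big).$$

*Then every $(S,\infty)$-attack has a $\gamma$-CO solution in $\mathcal F_B$ on this dataset.*

**Corollary 4.4** (Exact critical budget). *For $\gamma\ge1024(S+1)^2/\eta^5$ and $d\ge d_0(S,\gamma,\eta)$,*

$$\epsilon_c(S,\infty)=(1+O(\eta))\,\frac{(S+1)\,\gamma}{B\sqrt d}.$$

In this regime, each gradient evaluation is worth one more copy of the budget $\gamma/(B\sqrt d)$. Part (b) also gives a high-dimensional counterpart of the existence theorem of MV that covers all attacks and bounds the norm that CO requires.

## 5 The role of noise

The noise in Thm 4.3(a) has size $\epsilon\sqrt d/(S+1)$ per coordinate, up to a factor depending on $\eta$. This is far above the usual choice $\sigma=\epsilon$. The next result shows that the factor $\sqrt d$ is necessary.

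**Theorem 5.1** (Steps do not help without large noise). *Let $\eta$, the dataset and $f_0$ be as in Thm 4.3(b). Suppose that*

$$(B-B_0)\,r\ge\frac{\gamma+2}{1-2\eta},\qquad \eta r\ge(R+\epsilon+2\sigma)\sqrt{2\big(\Gamma+\log(32n)\big)}.$$

*Then every $(S,\sigma)$-attack has a $\gamma$-CO solution in $\mathcal F_B$. It is obtained by clipping $f_0$ and adding four ReLU neurons.*

**Corollary 5.2** (Attacks inside the ball). *There is an absolute constant $C$ such that, for $\gamma\ge1/\eta$ and $d\ge C\Gamma/\eta^4$,*

$$\epsilon_c(S,0)=(1+O(\eta))\,\frac{\gamma}{B\sqrt d}.$$

This is the critical budget of training with no attack at all, and it persists for $S$ exponentially large in $d$. Regarding **Q2**, bounding the norm and adding PGD steps does not remove CO solutions in high dimension. The linear gain in $S$ is available only to attacks that query far outside the ball.

## 6 Conclusions

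We determined the budget up to which a gradient-based attack can exclude CO for norm-bounded networks. The result holds up to absolute constants for all numbers of steps and noise levels, and with the exact constant when the number of steps is small compared with $\sqrt\gamma$. The optimal attack searches outside the perturbation ball and uses its steps to return to it.

**Limitations and future work:** The threshold is a worst case over datasets, and we do not determine which solution SGD reaches above it. The lower bounds do not cover attacks that read the weights, reuse perturbations across epochs or return points outside $K$. They are sharp for $\mathcal F_B$, so a particular architecture may tolerate a larger budget.

The gain over the Lipschitz bound requires a very small training loss. By Thm 3.1(b) this is unavoidable, since no attack gains more than a factor $O(\sqrt\Gamma)$. Our constants are large, and we have not tested Alg. 1 experimentally.

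## Contents of the appendix

Sec. A contains three lemmas and the conventions for our constructions. Sec. B proves the statements of the main text, beginning with Thm 4.1, on which the upper bounds depend.

## A Auxiliary results

### A.1 The pull-back lemma

**Lemma A.1.** *Let $\|M\|_F\le B$, $\delta^*\in K$, $\tau>0$ and $\|M(z-\delta^*)\|\le\tau$. Put $\mu=r/(B\tau)$. Let $h_t=M^\top v_t$ with $\|v_t\|\le1$ for $t=1,\dots,k$, and let $\delta_t$ minimize*

$$\Phi_t(\delta)=\|\delta\|^2+\mu\sum_{i\le t}\langle h_i,\delta-z\rangle^2$$

*over $K$. Then $\min_{t\le k}\langle h_t,z-\delta_{t-1}\rangle\le\big(\sqrt{Br/k}+\sqrt\tau\big)^2$.*

*Proof.* Write $c_t=\langle h_t,z-\delta_{t-1}\rangle$ and $c=\min_tc_t$. We may assume $c>0$. Let $A_t=I+\mu\sum_{i\le t}h_ih_i^\top$.

The function $\Phi_{t-1}$ is quadratic with Hessian $2A_{t-1}$. First-order optimality of $\delta_{t-1}$ on $K$ gives

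$$\Phi_{t-1}(\delta_t)\ge\Phi_{t-1}(\delta_{t-1})+(\delta_t-\delta_{t-1})^\top A_{t-1}(\delta_t-\delta_{t-1}).$$

Therefore

$$\begin{aligned}\Phi_t(\delta_t)-\Phi_{t-1}(\delta_{t-1})&\ge\min_{\zeta\in\mathbb R^d}\Big[\zeta^\top A_{t-1}\zeta+\mu(\langle h_t,\zeta\rangle-c_t)^2\Big]\\&=\frac{\mu c_t^2}{1+\mu h_t^\top A_{t-1}^{-1}h_t}=\mu c_t^2\,\frac{\det A_{t-1}}{\det A_t}.\end{aligned}$$

We sum over $t$, use $\Phi_0(\delta_0)=0$, and apply the AM–GM inequality:

$$\mu c^2k\,(\det A_k)^{-1/k}\le\Phi_k(\delta_k)\le\Phi_k(\delta^*)\le r^2+\mu k\tau^2.\tag{4}$$

Let $V$ have rows $v_t^\top$. Let $s_1,\dots,s_k$ be the singular values of $VM$, padded with zeros if needed. Then $\sum_is_i=\|VM\|_*\le\|V\|_F\|M\|_F\le B\sqrt k$. By AM–GM again,

$$\det A_k=\prod_i(1+\mu s_i^2)\le\prod_i(1+\sqrt\mu\,s_i)^2\le\big(1+B\sqrt{\mu/k}\big)^{2k}.$$

Substituting into Eq. (4),

$$c\le\frac{(1+B\sqrt{\mu/k})(r+\tau\sqrt{\mu k})}{\sqrt{\mu k}}=\frac{Br}k+\tau+\frac r{\sqrt{\mu k}}+B\tau\sqrt{\frac\mu k}.$$

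Each of the last two terms equals $\sqrt{Br\tau/k}$. ∎

### A.2 Conventions for the constructions

Our ReLU networks may have skip connections, and $\mathrm{ReLU}'(0)=0$. We use

$$\min(a,b)=a-\mathrm{ReLU}(a-b),\qquad\max(a,b)=b+\mathrm{ReLU}(a-b),$$

$$\mathrm{clip}_{[a,b]}(t)=a+\mathrm{ReLU}(t-a)-\mathrm{ReLU}(t-b).$$

Medians are computed by sorting networks. Backpropagation through a minimum, maximum or median then returns the gradient of a single argument attaining it, even at ties.

For scalar networks, clipping the output preserves $\mathcal F_B$. Moreover,

$$\mathcal F_{B_0}+\mathcal F_{B_1}\subseteq\mathcal F_{B_0+B_1}.\tag{5}$$

Indeed, put $t_i=B_i/(B_0+B_1)$, stack the matrices $M_i/\sqrt{t_i}$, and stack the vectors $\sqrt{t_i}\,v_i$.

We use disjoint blocks of coordinates $I_1,\dots,I_k$ of size $m$, and a vector $s$ equal to $\pm1$ on the blocks and $0$ elsewhere. Unless stated otherwise, the signs are independent and uniform. We put

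$$w_j=s\,\mathbf 1_{I_j}/\sqrt m,\qquad a=\epsilon\sqrt m,$$

where the product is coordinatewise. The $w_j$ are orthonormal and $\langle w_j,\epsilon s\rangle=a$. The matrix $P$ with rows $w_j^\top$ has $\|P\|_F=\sqrt k$.

### A.3 Two hiding lemmas

Probabilities below are over both $s$ and the attack.

**Lemma A.2** (One block per step). *Suppose each oracle answer has one of $T$ types, and each type names at most one index $j$. Suppose the answer is a fixed function of the query, the type and the named $w_j$. Fix $x_0$ with $\|x_0\|_\infty\le R$ and $t>0$. Except with probability*

$$2kT^S\exp\Big(-\frac{t^2}{2(R+\epsilon)^2}\Big),$$

*the output of an $(S,\infty)$-attack satisfies $|\langle w_j,x_0+\delta\rangle|\le t$ for at least $k-S$ indices $j$.*

*Proof.* Fix the randomness of the attack and pad it to $S$ queries. For each of the $T^S$ sequences of types, simulate the attack with answers computed from those types. If the simulation gives no output in $K$, use $0$.

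The simulated output depends on at most $S$ named vectors and is independent of all other $w_j$. For each other $j$, Hoeffding's inequality bounds the probability of $|\langle w_j,x_0+\delta\rangle|>t$ by $2\exp(-t^2/(2(R+\epsilon)^2))$. Take a union bound over sequences and indices. The true run is one of the simulations. ∎

**Lemma A.3** (Decoy). *Let $g_0$ not depend on $s$. Suppose that, at each fixed admissible query $q$, the value and gradient of $g$ equal those of $g_0$ except with probability $\beta$. Then the output satisfies $g(\delta)=g_0(\delta)$ except with probability $(S+1)\beta$.*

*Proof.* Run the attack on $g_0$. Its queries and output are at most $S+1$ admissible points independent of $s$. If the two oracles agree at all of them, the run on $g$ is identical. ∎

## B Proofs

*Proof of Thm 4.1.* Let $\delta^*$ maximize $g$ on $K$. Put $k=S+1$, $\tau=2B\sigma$ and $D=(\sqrt{Br/k}+\sqrt\tau)^2$, so that $\Delta=D+2\tau$. The argument has three parts.

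**i) The noise finds the maximum.** Let

$$U=\{v:\|Mv\|\le\tau,\ \|v\|\le2\sigma\sqrt d\}.$$

Since $\mathbb E\|Mz\|^2\le B^2\sigma^2$ and $\mathbb E\|z\|^2=\sigma^2d$, Markov's inequality gives $\Pr(z\in U)\ge1/2$. The set $U$ is symmetric, so a change of variables gives

$$\Pr(z-\delta^*\in U)=e^{-\|\delta^*\|^2/(2\sigma^2)}\,\mathbb E\Big[\mathbf 1_U(z)\cosh\frac{\langle\delta^*,z\rangle}{\sigma^2}\Big]\ge\tfrac12e^{-r^2/(2\sigma^2)}.$$

Fix such a $z$. The algorithm does not stop in line 2, and $g(z)\ge g(\delta^*)-\tau$ by Eq. (2).

**ii) The steps bring it back.** Call $\delta\in K$ *good* if $g(\delta)\ge g(z)-D-\tau$. A good point has $g(\delta)\ge g(\delta^*)-\Delta$.

Suppose $\delta_{t-1}$ is not good, and condition on the past. By Eq. (1), the variable $X_t=\langle h_t,z-\delta_{t-1}\rangle$ has mean $g(z)-g(\delta_{t-1})>D+\tau$. By Eq. (2), $X_t\le\|M(z-\delta_{t-1})\|\le\tau+2Br$. Since $\mathbb EX_t\le D+(\tau+2Br)\Pr(X_t>D)$, we get

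$$\Pr(X_t>D)\ge\frac\tau{\tau+2Br}=\frac1{1+r/\sigma}.\tag{6}$$

Hence, with probability at least $(1+r/\sigma)^{-S}$, every $t\le S$ has either $\delta_{t-1}$ good or $X_t>D$.

On this event one of $\delta_0,\dots,\delta_S$ is good. Otherwise $X_1,\dots,X_S>D$, and Eq. (6) applied at $\delta_S$ shows that some further gradient $h_k$ has $\langle h_k,z-\delta_S\rangle>D$. These $k$ gradients would contradict Lemma A.1. Line 5 selects a good iterate with probability at least $1/k$. The product of the three probabilities is $p$.

**iii) From probability to loss.** Concavity of $\log(1+\cdot)$ gives $\ell(t-\Delta)\ge e^{-\Delta}\ell(t)$. Thus $\mathbb E\,\ell(g(\delta))\ge pe^{-\Delta}\ell(g(\delta^*))$. Averaging over the samples finishes the proof. ∎

*Proof of Thm 3.1(a).* Put $b=Br/\gamma$. If $b\le1/2$, return $\delta=0$. Eq. (2) then gives $\mathcal L_{\rm AT}\le e^{\gamma/2}\mathcal L_A$.

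Let $b>1/2$ and $\sigma'=\min(\sigma,\gamma/B)$. The hypothesis reads

$$512\,b\le S+1,\qquad512\,r\le\gamma/B+\sigma'\sqrt\Gamma.$$

As $\gamma/B<2r$, the second inequality gives $r\le\sigma'\sqrt\Gamma/256$. Set $\sigma_0=\sigma'/64$, $\lambda=r/\sigma_0$ and $k=\lceil16b\rceil\le18b$. Then

$$32<64b\le\lambda\le\sqrt\Gamma/4,\qquad k\le\lambda,\qquad k\le(S+1)/2.$$

Run Alg. 1 with $k-1$ steps and noise $\sigma_0$, and evaluate $g$ at its output. Repeat this independently $N=\lfloor S/k\rfloor\ge(S+1)/(2k)$ times, and return the best output. This is an $(S,\sigma)$-attack.

For each run, Thm 4.1 applies with $\Delta\le2Br/k+8B\sigma_0\le\gamma/4$. Since $\lambda\ge32$,

$$Np\ge\frac{(S+1)\,e^{-\lambda^2/2}}{4\lambda^2(1+\lambda)^\lambda}\ge(S+1)e^{-\lambda^2}\ge(S+1)e^{-\Gamma/16}\ge e^{-\gamma/16}.$$

Some run therefore succeeds with probability at least $1-e^{-Np}\ge\frac12e^{-\gamma/16}$. As in part iii) above, $\mathcal L_{\rm AT}\le2e^{5\gamma/16}\mathcal L_A$. This is at most $e^{\gamma/2}\mathcal L_A$ because $\gamma\ge4$. ∎

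*Proof of Thm 3.1(b).* Let $C=10^4$ and $H=5\gamma$. Note that $\Gamma\ge4$ and $d\ge2C\Gamma$. We use $k\le d/2$ blocks inside the coordinates $2,\dots,d$, with $m=\lfloor(d-1)/k\rfloor\ge d/(2k)$. Thus $a\ge r/\sqrt{2k}$. The dataset is

$$x^\pm=\pm\Big(\frac\epsilon2s+\Big(\epsilon+\frac\gamma B\Big)e_1\Big),\qquad y^\pm=\pm1.$$

It is feasible, because $x\mapsto B\langle e_1,x\rangle$ has margin at least $\gamma$ on both balls.

We construct a network $f_s\in\mathcal F_B$ that ignores the first coordinate and satisfies

$$|f_s|\le H,\qquad f_s(x^\pm)=\pm H,\qquad\Pr\big(f_s(x^\pm+\delta)\ne\pm H\big)\le e^{-6\gamma},\tag{7}$$

where $\delta$ is the output of the attack at $x^\pm$. The number $\epsilon_\star\sqrt d$ is the minimum of $(S+1)\gamma/B$, $\gamma/B+\sigma\sqrt\Gamma$ and $(1+\sqrt\Gamma)\gamma/B$. We distinguish which term attains it.

**i) Too few steps.** Here $r\ge C(S+1)\gamma/B$ and $S\le\sqrt\Gamma$. Take $k=2S+1\le3\sqrt\Gamma$ and

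$$f_s(x)=H\,\mathrm{clip}_{[-1,1]}\Big(\frac4a\operatorname{median}_j\langle w_j,x\rangle\Big).\tag{8}$$

We may take $M=4HP/a$, and $\|M\|_F\le57(S+1)\gamma/r\le B$.

Since $\langle w_j,x^\pm+q\rangle=\pm a/2+\langle w_j,q\rangle$, each answer is either saturated or determined by one $w_j$. Lemma A.2 applies with $T=k+2$, $x_0=0$, $R=0$ and $t=a/4$. If $|\langle w_j,\delta\rangle|\le a/4$ for $S+1$ indices, then $f_s(x^\pm+\delta)=\pm H$.

The failure probability is at most $2k(k+2)^Se^{-m/32}$. We have $m\ge C\Gamma/6$ and $\log(2k(k+2)^S)\le4(S+1)^2\le9\Gamma$. Eq. (7) follows.

**ii) Too little noise.** Here $r\ge C(\gamma/B+\sigma\sqrt\Gamma)$. Use Eq. (8) with $k=1$, so that $\|M\|_F\le29\gamma/r\le B$. The bounds on $d$ and $\sigma$ give $\epsilon+2\sigma\le r/\sqrt{C\Gamma}$. For a fixed admissible $q$, Hoeffding's inequality yields

$$\Pr\big(|\langle w_1,q\rangle|\ge a/4\big)\le2\exp\Big(-\frac{r^2}{128(\epsilon+2\sigma)^2}\Big)\le2e^{-7\Gamma}.$$

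Outside this event the oracle agrees with $g_0\equiv-H$. Lemma A.3 gives Eq. (7), since $2(S+1)e^{-7\Gamma}\le e^{-6\gamma}$.

**iii) Cost of search.** Here $r\ge C\gamma\sqrt\Gamma/B$. Take $k=\lceil5600\,\Gamma\rceil$. This time let $s$ be constant on each block, with independent uniform block signs.

Let $Q$ have rows $\mathbf 1_{I_j}^\top/\sqrt m$, and put $v(x)=Qx/(a\sqrt k)$. This map does not depend on $s$, and $\|v(\delta)\|\le1$ on $K$. The vector $\omega=v(\epsilon s)$ is uniform on $\{\pm k^{-1/2}\}^k$, and $v(x^\pm)=\pm\omega/2$.

Fix a finite $1/2$-net $E$ of the unit sphere of $\mathbb R^k$, and define

$$\rho(v)=\mathrm{clip}_{[0,1]}\Big(2-\max_{e\in E}\langle e,v\rangle\Big).$$

Then $\rho=1$ for $\|v\|\le1$ and $\rho=0$ for $\|v\|\ge4$. Its gradient has norm at most one and vanishes wherever $\rho=0$. With $v=v(x)$, set

$$f_s(x)=H\min\{\rho(v-\tfrac\omega2),\mathrm{ReLU}(4\langle\omega,v\rangle)\}-H\min\{\rho(v+\tfrac\omega2),\mathrm{ReLU}(-4\langle\omega,v\rangle)\}.$$

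The gradient in $v$ has norm at most $8H$. We may take $M=8HQ/(a\sqrt k)$, and $\|M\|_F=8H/a\le57\gamma\sqrt k/r\le B$.

We compare the oracle at either data point with $g_0(q)=-H\rho(v(q))$.

- If $\|v(q)\|>5$, both copies of $\rho$ vanish. Both oracles return value zero and gradient zero.
- If $|\langle\omega,v(q)\rangle|<1/4$, one of the two ReLU terms exceeds one, so its minimum selects $\rho(v(q))$. The other minimum has value and gradient zero. The oracles again agree.

For $\|v(q)\|\le5$, Hoeffding's inequality gives $\Pr(|\langle\omega,v(q)\rangle|\ge1/4)\le2e^{-k/800}\le2e^{-7\Gamma}$. Since $g_0=-H$ on $K$, Lemma A.3 gives Eq. (7).

**iv) A CO solution exists.** By Eq. (7) and $\gamma\ge4$,

$$\mathbb E_s\,\mathcal J_A(f_s)\le e^{-5\gamma}+(5\gamma+1)e^{-6\gamma}\le\tfrac12e^{-4\gamma}.$$

Fix an $s$ for which $\mathcal J_A(f_s)$ satisfies this bound. The point $x^\mp\pm\epsilon s$ differs from $x^\pm$ only in the first coordinate. So $f_s$ takes the value $\pm H$ there and has zero robust accuracy.

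**v) Every low-loss network is a CO solution.** Let $\epsilon\le\gamma/B$, and let $f\in\mathcal F_B$ have $\mathcal J_A(f)\le e^{-4\gamma}$. Each clean loss is at most $4e^{-4\gamma}<\ell(-3\gamma)$, so $\pm f(x^\pm)>3\gamma$.

The point $x^\mp\pm\epsilon(s+e_1)$ lies in $x^\mp+K$. Its distance from $x^\pm$ is $\epsilon+2\gamma/B\le3\gamma/B$. By Eq. (2), $f$ has sign $\pm$ there. Neither sample is robust.

Finally, zero robust accuracy implies $\mathcal L_{\rm AT}\ge\log2>e^{-\gamma/2}$. Part (a) therefore excludes $\gamma$-CO solutions, and the bounds on $\epsilon_c$ follow. ∎

*Proof of Corollary 3.2.* On a feasible dataset, $\inf\mathcal J_A\le\inf\mathcal L_{\rm AT}\le e^{-\gamma}$. A near-optimal network thus has $\mathcal L_A\le4e^{-\gamma}$. In case (a), its robust error is at most $4e^{-\gamma/2}/\log2\le6e^{-\gamma/2}$.

In case (b), a near-optimal network has $\mathcal J_A\le e^{-4\gamma}$ and hence zero robust accuracy. Its error against $A$ is at most $2e^{-4\gamma}/\log2\le3e^{-4\gamma}$. ∎

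*Proof of Thm 4.3.* **(a)** Let $\lambda=r/\sigma=32k/\eta^2$. In Thm 4.1,

$$\Delta=\frac{Br}k\Big[\Big(1+\frac\eta4\Big)^2+\frac{\eta^2}8\Big]\le(1+\eta)(1-3\eta)\gamma,$$

$$\log\frac1p\le\frac{\lambda^2}2+k\lambda+2k\le\lambda^2\le\eta\gamma.$$

Their sum is at most $(1-\eta)\gamma$. If $\mathcal L_A\le e^{-\gamma}$, then $\mathcal L_{\rm AT}\le e^{-\eta\gamma}<\log2$.

**(b)** Use $k$ blocks of size $m=\lfloor d/k\rfloor$. The hypothesis gives $m\ge1/\eta$, so $a\ge(1-\eta)r/\sqrt k$. Put $H=\gamma+2$ and

$$\psi(x)=H\,\mathrm{clip}_{[0,1]}\Big(\frac{\min_j\langle w_j,x\rangle-\eta a}{(1-2\eta)a}\Big),\qquad f(x)=\mathrm{clip}_{[-\gamma-1,\gamma+1]}(f_0(x))+\psi(x)-\psi(-x).\tag{9}$$

At any input, at most one of the two $\psi$ terms has a nonzero value or gradient. Their difference admits the matrix $HP/((1-2\eta)a)$, whose Frobenius norm is at most $Hk/((1-3\eta)r)$. By Eq. (5), $f\in\mathcal F_B$.

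On $x_i+K$, the first term of $f$ equals $y_i(\gamma+1)$. The loss there is always at most $\ell(1)<2$. If $|\langle w_j,x_i+\delta\rangle|\le\eta a$ for some $j$, both $\psi$ terms vanish and the loss is at most $e^{-\gamma-1}$. Call $\delta$ *bad* if there is no such $j$.

The value of $\psi(x)-\psi(-x)$ and its gradient either come from one of the constants $0,H,-H$, or are determined by a sign and one $w_j$. So Lemma A.2 applies with $T=2k+3$, $x_0=x_i$ and $t=\eta a$. The hypothesis on $m$ gives

$$\exp\Big(-\frac{\eta^2a^2}{2(R+\epsilon)^2}\Big)\le\frac{e^{-\gamma}}{32nk\,T^S}.$$

Each output is therefore bad with probability at most $e^{-\gamma}/16$. By Markov's inequality, with probability at least $3/4$ over $s$, the expected fraction of bad outputs is at most $e^{-\gamma}/4$. By Hoeffding's inequality and the same display, with probability at least $15/16$ we have $|\langle w_j,x_i\rangle|\le\eta a$ for all $i,j$.

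Fix an $s$ with both properties. Then $\mathcal L_A\le e^{-\gamma-1}+e^{-\gamma}/2\le e^{-\gamma}$. At $x=x_i-y_i\epsilon s$, we have $-y_i\langle w_j,x\rangle\ge(1-\eta)a$ for all $j$. Hence $y_if(x)=\gamma+1-H=-1$, and the robust accuracy is zero. ∎

*Proof of Thm 5.1.* Use Eq. (9) with a single block of size $d$, so that $a=r$. The two $\psi$ terms consist of four ReLU neurons and add at most $(\gamma+2)/((1-2\eta)r)$ to the norm bound.

For each $i$ and each fixed admissible $q$, including $q=0$,

$$\Pr\big(|\langle w_1,x_i+q\rangle|>\eta r\big)\le2\exp\Big(-\frac{\eta^2r^2}{2(R+\epsilon+2\sigma)^2}\Big)\le\frac{e^{-\gamma}}{16n(S+1)}.$$

Outside this event, the oracle agrees with that of the clipped $f_0$. By Lemma A.3, the output has margin $\gamma+1$ except with probability $e^{-\gamma}/16$. With probability at least $15/16$, all $|\langle w_1,x_i\rangle|$ are at most $\eta r$. We choose $s$ and conclude exactly as in the previous proof. ∎

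*Proof of Corollaries 4.4 and 5.2.* For the upper bounds, take the two points $\pm R\,\mathbf 1$ with $R=\epsilon/\eta$. A linear classifier in the direction $\mathbf 1$ has margin $\gamma+1$ on both balls with $B_0r=\eta(\gamma+1)/(1-\eta)$.

Since $R/\epsilon=1/\eta$, the second hypothesis of Thm 4.3(b) holds for $d\ge d_0(S,\gamma,\eta)$. That of Thm 5.1, with $\sigma=0$, holds for $d\ge C\Gamma/\eta^4$. Neither depends on $\epsilon$. So every attack has a CO solution once $Br\ge(1+O(\eta))(S+1)\gamma$ in the first case, and once $Br\ge(1+O(\eta))\gamma$ in the second.

The lower bound in Corollary 4.4 is Thm 4.3(a). For Corollary 5.2, use the attack that returns $0$. If $Br\le\gamma-1$ and $\mathcal L_A\le e^{-\gamma}$, Eq. (2) gives $\mathcal L_{\rm AT}\le e^{-1}<\log2$. ∎
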